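# Choosing Representative States for Feature-Based Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration with a linear architecture of $K$ features can be carried out by updating $K$ representative states and interpolating. Its convergence guarantee requires a restrictive condition on the features. We ask whether this condition becomes unnecessary when the states are chosen optimally, with full knowledge of the problem. It does not: the largest discount factor that the best choice can handle may tend to zero as a power of $K$. For controlled problems, its worst-case value is exactly $1/K$. For the evaluation of a fixed policy, it is never less than $1/\sqrt{eK}$. With Gaussian features it is at least of order $K^{-1/4}$, and this order is exact for a random walk on an expander. Above this level, we determine the worst-case amount of unavoidable instability to within a constant factor. Finally, with a more general linear fit, $2K$ states suffice to evaluate any policy at any discount factor, whereas $\lfloor 3K/2\rfloor$ may be necessary.

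**Keywords:** Compact representation, dynamic programming, features, interpolation, random matrices, representative states.

## 1. Introduction

When a state space is too large for dynamic programming, a natural recourse is to compute new cost-to-go values at a few states and fill in the rest by interpolation. The idea goes back to Bellman and Dreyfus (1959). Tsitsiklis and Van Roy (1996, Section 7) analyzed it for a linear combination of $K$ features and $K$ *representative states*. They proved convergence under their Assumption 2, which confines all feature vectors to a slightly enlarged symmetric convex hull of the representative ones. They also showed that the algorithm can diverge without this assumption.

In their example, however, divergence is caused by a poor choice. There are two states and one feature, and the algorithm converges if the other state is made the representative. Indeed, with a single feature, a state at which that feature has the largest magnitude always works. The same authors (1997) later proved that, for a fixed policy, least-squares fitting is stable with *any* features, provided that the states are weighted in a way that suits the dynamics. This suggests a question. *Can the representative states always be chosen, in a way that suits the dynamics, so that the algorithm converges? If not, how much does the best choice achieve?*

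We show that a convergent choice need not exist, even for very small discount factors. This requires an example that defeats exponentially many choices at once, and our main example is quite ordinary: a random walk on a graph of degree three, with independent Gaussian features. We also show that the choice matters a great deal. In the same example, states fixed in advance fail at discount factors of order $\sqrt{(\log K)/K}$, while the best states succeed up to order $K^{-1/4}$ and no further.

Section 2 defines the algorithm, and Section 3 gives a three-state counter-example. Section 4 treats arbitrary features, with and without control. Section 5 treats random features and discusses related work. Section 6 examines the use of more than $K$ states. Appendix A develops two estimates for random characteristic polynomials, and Appendices B, C, and D contain the proofs of the theorems.

## 2. Value Iteration with Representative States

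Consider a Markov decision problem with states $S=\{1,\ldots,n\}$, finite action sets $U(i)$, expected costs $c_{iu}$, and discount factor $\beta\in(0,1)$. The optimal cost-to-go vector $V^*$ is the fixed point of the operator

$$T_i(V)=\min_{u\in U(i)}\Big(c_{iu}+\beta\sum_j p_{ij}(u)V_j\Big).$$

We approximate $V^*$ by $MW$, where $W\in\Re^K$ and $M$ is an $n\times K$ matrix of rank $K$ whose $i$th row is the feature vector $F(i)$. A set of states used as a subscript selects rows, and a second such subscript selects columns.

A *representative set* is a set $R$ of $K$ states for which $M_R$ is invertible. The corresponding algorithm is

$$W(t+1)=M_R^{-1}\,T_R(MW(t)).\tag{1}$$

In this notation, Assumption 2 of Tsitsiklis and Van Roy (1996) reads $\beta\|MM_R^{-1}\|_\infty<1$.

When the policy is fixed, $T(V)=c+\beta PV$ for a stochastic matrix $P$. Iteration (1) is then affine, with linear part $\beta\Theta_R$, where

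$$\Theta_R=M_R^{-1}(PM)_R.$$

Let $\rho$ denote the spectral radius. The iteration converges if $\beta\rho(\Theta_R)<1$, and its limit represents $V^*$ whenever $V^*$ is representable. If $\beta\rho(\Theta_R)>1$, it is unbounded for almost every $W(0)$. We therefore define the *critical discount factor*

$$\beta_*(P,M)=\frac{1}{\min_R\rho(\Theta_R)}.$$

To measure instability beyond this threshold, let $\lambda_1,\ldots,\lambda_K$ be the eigenvalues of $\Theta_R$, write $\log^+x=\max\{0,\log x\}$, and set

$$h_R(\beta)=\sum_{k=1}^K\log^+|\beta\lambda_k|.$$

This is the exponential rate at which the iteration expands volumes in its unstable subspace. We will also use the polynomial

$$p_R(z)=\det(I-z\Theta_R)=\frac{\det\,(M-zPM)_R}{\det M_R}.$$

By Jensen's formula, $h_R(\beta)$ is the mean of $\log|p_R|$ over the circle $|z|=\beta$.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm. A *Gaussian matrix* has independent standard normal entries.

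## 3. The Best Choice of States: A Counter-Example

Consider the deterministic cycle $1\to2\to3\to1$, with zero costs and feature vectors

$$F(1)=(1,3),\qquad F(2)=(1,0),\qquad F(3)=(0,2).$$

The vector $V^*=0$ is representable. There are three representative sets.

| $R$ | $p_R(z)$ | $\rho(\Theta_R)$ |
|---|---|---|
| $\{2,3\}$ | $1-\frac32z-z^2$ | $2$ |
| $\{1,3\}$ | $1-z+\frac32z^2$ | $\sqrt{3/2}$ |
| $\{1,2\}$ | $1+\frac23z-\frac23z^2$ | $(1+\sqrt7)/3$ |

Each spectral radius exceeds $6/5$, so every choice diverges when $\beta\ge5/6$. One might still hope that some smaller constant is a safe discount factor for all $K$. The next two sections rule this out.

## 4. Arbitrary Features

### 4.1. Controlled Problems

With control, the worst case can be identified exactly by an elementary argument.

**THEOREM 1** *Let $K\ge2$.*

*(a) For every $M$, there is a representative set for which iteration (1) converges in every Markov decision problem with $\beta<1/K$.*

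*(b) There is an example with $K+1$ states in which, for every $\beta\in[1/K,1)$ and every representative set, iteration (1) fails to converge for almost every $W(0)$.*

Part (a) uses a set maximizing $|\det M_R|$, the familiar barycentric spanner (Awerbuch and Kleinberg, 2008). This choice ignores the costs and transition probabilities. Part (b) says that knowing them is of no help in the worst case.

### 4.2. Convergence Theorem for a Fixed Policy

For a fixed policy, a much better guarantee is available.

**THEOREM 2** *Let $P$ be any stochastic matrix, let $M$ have rank $K$, and let $\beta\in(0,1)$.*

*(a) There is a representative set with*
$$h_R(\beta)\le\frac K2\log(1+\beta^2).$$

*(b) There is a representative set for which at most $e\beta^2K$ eigenvalues of $\beta\Theta_R$ have modulus one or more. In particular,*
$$\beta_*(P,M)\ge\frac1{\sqrt{eK}}.$$

*(c) There is an absolute constant $C$ such that, for all large $K$ and all $\beta\in[CK^{-1/4},1)$, there is an example in which $h_R(\beta)\ge\beta^2K/C$ for every representative set.*

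Thus, throughout the range in (c), the worst-case instability left by the best choice is of order $\beta^2K$. Theorems 1 and 2 are proved in Appendix B. For Theorem 2(a), we draw $R$ at random, with probabilities that depend on both the features and the chain. Part (c) follows from the next section.

## 5. Example: Random Features

### 5.1. Convergence Theorem

We now let $M$ be a Gaussian matrix, so that almost surely every set of $K$ states is representative. Our divergence result concerns chains in which no such set is nearly closed.

**Assumption 1** *We have $n=2K$, the matrix $P$ is doubly stochastic, and, for a constant $\kappa>0$, every set $R$ of $K$ states satisfies*
$$\sum_{i\in R}\sum_{j\notin R}p_{ij}^2\ge\kappa K.$$

There is an absolute constant $\iota>0$ such that, for all large $K$, some 3-regular graph on $2K$ vertices has at least $\iota K$ edges leaving every set of $K$ vertices (Bollobás, 1988). The simple random walk on this graph satisfies Assumption 1 with $\kappa=\iota/9$.

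**THEOREM 3** *Let $M$ be an $n\times K$ Gaussian matrix.*

*(a) For every $\delta>0$ there is a constant $C_\delta$ such that, for all large $K$ and every stochastic matrix $P$ with $n\ge2K$,*
$$\Pr\big(\beta_*(P,M)\ge K^{-1/4}/C_\delta\big)\ge1-\delta.$$

*(b) Let Assumption 1 hold. There is a constant $C$, depending only on $\kappa$, such that the following is true for all large $K$ and each $\beta\in[CK^{-1/4},1)$. With probability at least $1-e^{-K}$, for every representative set $R$ we have*
$$h_R(\beta)\ge\beta^2K/C,$$
*and $\beta\Theta_R$ has an eigenvalue with real part greater than one. In particular, $\beta_*(P,M)\le CK^{-1/4}$ with that probability.*

Under Assumption 1, the critical discount factor is therefore of exact order $K^{-1/4}$.

The proof is in Appendix C, but the exponent has a simple informal explanation. A typical $p_R$ has on the order of $\beta^2K$ zeros in the disc $|z|<\beta$. The probability that it has none is roughly $\exp(-(\beta^2K)^2)$, up to constants in the exponent. There are about $4^K$ sets to try, and the two effects balance when $\beta^4K$ is of order one.

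### 5.2. Role of Stepsizes and Multi-Step Updates

Suppose that each update moves only a fraction $\alpha(t)$ of the way toward the right-hand side of (1), where $\sum_t\alpha(t)=\infty$. Take zero costs, and let $\beta\lambda$ be the eigenvalue provided by Theorem 3(b). Each update multiplies the corresponding component of $W(t)$ by a factor of modulus at least $1+\alpha(t)(\mathrm{Re}\,\beta\lambda-1)$. Hence no such stepsize sequence restores convergence, for any representative set.

Another possibility is to replace $T$ by $T^m$, which replaces $(\beta,P)$ by $(\beta^m,P^m)$. By Theorem 2(b), a convergent choice of states always exists when

$$m\log(1/\beta)>\tfrac12\log K+\tfrac12.$$

Conversely, let $P_0$ be the random walk above and let $P=(1-1/m)I+P_0/m$. Then $P^m\ge P_0/e$ entrywise, so $P^m$ satisfies Assumption 1 with $\kappa$ independent of $m$. For this chain and suitable features, every choice diverges when

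$$m\log(1/\beta)\le\tfrac14\log K-\log C.$$

The number of steps needed in the worst case is thus determined, asymptotically in $K$, to within a factor of two.

### 5.3. Related Work

Gordon (1995) proved convergence for fits that average their data. Zanette, Lazaric, Kochenderfer, and Brunskill (2019) allowed extrapolation from anchor states and bounded the error in terms of the extrapolation coefficients. Shariff and Szepesvári (2020) assumed core states whose feature vectors generate all others by convex combination. These guarantees, like Assumption 2, rest on the geometry of the features.

Winnicki, Lubars, Livesay, and Srikant (2021) showed that multi-step updates ensure stability once the discount accumulated over the steps offsets the maximum norm of the fit. Their counter-example uses a prescribed set of states. Kolter (2011) adapted sampling weights to the dynamics, without restricting their support to $K$ states. In model reduction, Peherstorfer, Drmač, and Gugercin (2020) studied the use of additional points to control the amplification of noise by interpolation, and Embree (2019) bounded the number of unstable modes created by orthogonal projection. We know of no earlier divergence result that applies to every choice of representative states.

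Our proofs borrow several ideas:

- Drawing rows with probability proportional to a squared determinant is volume sampling (see Dereziński and Warmuth, 2018).
- Discounted occupancy weights are used for stability by Sutton, Mahmood, and White (2016).
- The matrices $\Theta_R$ are relatives of the Gaussian pencils of Edelman, Kostlan, and Shub (1994), and the quadratic exponent for a zero-free disc is familiar from Sodin and Tsirelson (2005).
- Revealing a Gaussian matrix along a Krylov sequence follows Trotter (1984).
- Shifting a Wishart matrix is a classical device in the study of its least eigenvalue (Edelman, 1988).
- Bounding a spectral radius through the second moment of $\det(I-z\Theta)$ follows Bordenave, Chafaï, and García-Zelada (2022).

## 6. Value Iteration with Additional States

### 6.1. Algorithmic Model

Since $K$ states do not suffice, we ask how many do. We keep the policy fixed and allow any left inverse $M^\dagger$ of $M$:

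$$W(t+1)=M^\dagger T(MW(t)).\tag{2}$$

We say that $M^\dagger$ *reads* the states that index its nonzero columns. Only these components of $T$ have to be computed. A left inverse that reads exactly $K$ states gives iteration (1).

We call $M^\dagger$ *stable* if $\rho(\beta M^\dagger PM)<1$. In that case, its *gain*

$$\Gamma=\sum_{t\ge0}\big\|M(\beta M^\dagger PM)^tM^\dagger\big\|_\infty$$

measures how errors in the evaluation of $T$ accumulate in the iterates.

### 6.2. Convergence Theorem

**THEOREM 4** *Fix $P$, $M$, and $\beta\in(0,1)$.*

*(a) There is a stable left inverse that reads at most $K+\min\{K,e\beta^2K\}$ states.*

*(b) There is a left inverse that reads at most $2K$ states and makes (2) a contraction with coefficient $\sqrt\beta$ in a suitable norm. For every cost vector, the limit $W^*$ satisfies*
$$\|V^*-MW^*\|_\infty\le\frac{9K^2}{(1-\beta)^{3/2}}\min_W\|V^*-MW\|_\infty.$$

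*(c) If a stable left inverse reads $K+k$ states, then $k\log(2K\Gamma)\ge\min_Rh_R(\beta)$.*

*(d) For every $K$ there is an example in which, for $\beta\ge5/6$, every stable left inverse reads at least $\lfloor3K/2\rfloor$ states.*

The proof is in Appendix D. Part (c), an analogue of Bode's sensitivity integral, gives an operational meaning to $h_R$. In the example of Theorem 3(b), a gain polynomial in $K$ requires at least a constant multiple of $\beta^2K/\log K$ additional states.

## 7. Conclusion

A good choice of representative states enlarges the range of discount factors for which interpolation converges, but it cannot replace an assumption on the features. For a fixed policy, twice as many states and a fit adapted to the dynamics can.

Two gaps remain. We have determined the order of the critical discount factor for Gaussian features, but for arbitrary features and a fixed policy we have only placed its worst-case value between orders $K^{-1/2}$ and $K^{-1/4}$. Likewise, the worst-case number of states needed for $\beta$ near one has only been placed between $\lfloor3K/2\rfloor$ and $2K$. Our positive results establish existence, and we do not know whether the sets of Theorem 3(a) can be found efficiently.

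## Appendix A. Random Characteristic Polynomials

The first lemma shows that the leading coefficients of a random characteristic polynomial are widely spread. The second shows that polynomials with little instability occupy a small volume. We write $\chi_d$ for the length of a standard normal vector in $\Re^d$.

**LEMMA 1** *Let $A$ and $G$ be independent $K\times K$ Gaussian matrices, and let $\Theta=\Theta_0+QGA^{-1}$, with $\Theta_0$ and $Q$ deterministic. Suppose that $r$ singular values of $Q$ are at least $\sigma>0$. If $1\le\ell\le r/4$, the coefficients of $z,\ldots,z^\ell$ in $\det(I-z\Theta)$ have a joint density bounded by*
$$K^{\ell/2}\Big(\frac{4\ell}{\sigma^2r}\Big)^{\ell(\ell+1)/4}.$$

**Proof.** By orthogonal invariance of $G$, we may assume that the columns of $Q$ are orthogonal and that the first $r$ have length at least $\sigma$. Separate the first column of $Q$ and the first row of $G$, writing $QG=qg^T+Q'G'$. Define

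$$\Theta'=\Theta_0+Q'G'A^{-1},\qquad v_j=(\Theta')^{j-1}q,\qquad x_j=A^{-1}v_j.$$

As power series,

$$\det(I-z\Theta)=\det(I-z\Theta')\Big(1-\sum_{j\ge1}z^jg^Tx_j\Big).$$

Given $A$ and $G'$, the coefficients in question are therefore a volume-preserving affine image of $(g^Tx_j)_{j\le\ell}$. Let $\xi_j$ be the distance from $x_j$ to the span of its predecessors. The covariance matrix of $(g^Tx_j)_{j\le\ell}$ has determinant $\prod_j\xi_j^2$, so the unconditional density is at most

$$E\prod_{j=1}^\ell\xi_j^{-1}.\tag{A.1}$$

Let $(u_j)$ and $(w_j)$ be the orthonormal sequences obtained from $(v_j)$ and $(x_j)$ by Gram–Schmidt. Put $y_j=A^{-1}u_j$ and $\gamma_j=G'w_j$, and reveal these vectors in the order $y_1,\gamma_1,y_2,\gamma_2,\ldots$. Each direction $u_j$ or $w_j$ is determined by the vectors revealed before it is used. The estimates below also show, inductively, that Gram–Schmidt almost surely does not break down during the first $\ell$ steps.

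The laws of $A^{-1}$ and $G'$ are invariant under right multiplication by orthogonal matrices. Rotating the unrevealed columns of either matrix, by a rotation that depends only on revealed columns, thus preserves their joint law. By induction, $(y_j)$ and $(\gamma_j)$ are jointly distributed as the successive columns of $A^{-1}$ and $G'$. In particular, the $\gamma_j$ are independent standard normal vectors, independent of the whole sequence $(y_j)$.

Let $1/d_j$ be the distance from $y_j$ to the span of its predecessors. To find its law, factor $A=UO$, with $U$ upper triangular and $O$ orthogonal. The successive distances for the columns of $A^{-1}=O^TU^{-1}$ are $1/|U_{jj}|$, and $|U_{jj}|$ is the distance from row $j$ of $A$ to the span of the later rows. Hence the $d_j$ are independent, and $d_j$ is distributed as $\chi_j$.

Let $\nu_j$ be the distance from $v_j$ to the span of its predecessors, so that $\xi_j=\nu_j/d_j$. With $\eta_1=|q|$ and $\eta_{j+1}=\nu_{j+1}/\xi_j$, we have $\xi_j=\prod_{i\le j}\eta_i/d_i$. Therefore

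$$\prod_{j=1}^\ell\xi_j^{-1}=\prod_{i=1}^\ell(d_i/\eta_i)^{k_i},\qquad k_i=\ell-i+1.\tag{A.2}$$

Condition on all the $y_i$ and on $\gamma_1,\ldots,\gamma_{j-1}$. Since $v_{j+1}=\Theta_0v_j+Q'G'x_j$, we have

$$\eta_{j+1}=|b+\Pi Q'\gamma_j|,$$

where $b$ is fixed by the conditioning and $\Pi$ projects onto the orthogonal complement of $v_1,\ldots,v_j$. The matrix $\Pi Q'$ has at least $r-1-j$ singular values that are at least $\sigma$. A noncentral chi variable stochastically dominates a central one, so $\eta_{j+1}$ conditionally dominates $\sigma\chi_{r-1-j}$.

The even moments of $\chi_d$ and the Cauchy–Schwarz inequality give

$$E\chi_d^{k}\le(d+2k-2)^{k/2},\qquad E\chi_d^{-k}\le(d-2k)^{-k/2}\quad(d>2k).$$

Since $r-1-j-2k_{j+1}\ge r/2$, the conditional mean of $\eta_i^{-k_i}$ is at most $(\sigma^2r/2)^{-k_i/2}$ for $i\ge2$. Also,

$$\eta_1^{-\ell}\le K^{\ell/2}(\sigma^2r/2)^{-\ell/2},\qquad Ed_i^{k_i}\le(2\ell)^{k_i/2}.$$

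Integrate (A.2) over the $\gamma_j$ in reverse order, and then over the $y_j$. As $\sum_ik_i=\ell(\ell+1)/2$, the result follows from (A.1). □

**LEMMA 2** *Let $1\le\ell\le K$ and $h\ge0$. Consider the real polynomials $f(z)=\prod_{k=1}^K(1-\lambda_kz)$ with $\sum_k\log^+|\lambda_k|\le h$. Their coefficients of $z,\ldots,z^\ell$ lie in a subset of $\Re^\ell$ of volume at most $(12K^2e^h)^\ell$.*

**Proof.** Let $f_0$ be obtained from $f$ by replacing each $\lambda_k$ of modulus greater than one by $1/\bar\lambda_k$. The quotient $\phi=f/f_0$ is analytic on the closed unit disc and has modulus $\prod_k\max\{1,|\lambda_k|\}\le e^h$ on the unit circle. Its Taylor coefficients are therefore bounded by $e^h$.

We have $f_0(z)=\exp(-\sum_js_jz^j/j)$, with real power sums $s_j\in[-K,K]$. Round $s_1,\ldots,s_\ell$ to integers $\hat s_j$, and let $\hat f(z)=\exp(-\sum_{j\le\ell}\hat s_jz^j/j)$. There are at most $(2K+1)^\ell$ possibilities for $\hat f$.

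Modulo $z^{\ell+1}$, we have $f=\hat f\psi\phi$, where $\psi=\exp(\sum_{j\le\ell}(\hat s_j-s_j)z^j/j)$. The coefficients of $\psi$ are dominated by those of $1/(1-z)$. Thus $\psi\phi$ has constant term one, and its next $\ell$ coefficients lie in a cube of side $2(\ell+1)e^h$. Multiplication by $\hat f$ acts on these coefficients by a volume-preserving affine map. The total volume is at most $\big(2(2K+1)(\ell+1)e^h\big)^\ell\le(12K^2e^h)^\ell$. □

## Appendix B. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** (a) Let $R$ maximize $|\det M_R|$. By Cramer's rule, the entries of $MM_R^{-1}$ lie in $[-1,1]$, so

$$\|MM_R^{-1}\|_\infty\le K.\tag{B.1}$$

Iteration (1) is then a contraction with coefficient $\beta K$ in the norm $\|MW\|_\infty$.

(b) Let $n=K+1$, and let the columns of $M$ span the vectors whose components sum to zero. From any state, the controller may move to any state at unit cost, so $T_i(V)=1+\beta\min_jV_j$.

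For any $R$ and $t\ge1$, the vector $MW(t)$ takes a common value $x(t)$ on $R$ and the value $-Kx(t)$ at the remaining state. Consequently,

$$x(t+1)=1+\beta\min\{x(t),-Kx(t)\}.$$

The only fixed point is $x^*=1/(1+\beta K)$. Near it, each step multiplies $|x-x^*|$ by $\beta K\ge1$. A convergent sequence must therefore hit $x^*$ exactly. Every point has at most two preimages, so only countably many values of $x(1)$ lead to convergence. Each such value confines $W(0)$ to finitely many hyperplanes. □

**Proof of Theorem 2.** (a) Fix $\theta\in(\beta^2,1)$. The vector $\mu^T=\sum_{t\ge0}\theta^t\mathbf 1^TP^t$ is positive and satisfies $\theta\mu^TP\le\mu^T$. With $D=\mathrm{diag}(\mu)$, put

$$A=D^{1/2}M,\qquad B=\sqrt\theta\,D^{1/2}PM.$$

Convexity of the square gives $|Bx|\le|Ax|$ for every $x$. A change of basis in parameter space leaves every $p_R$ unchanged, so we may assume that $A^TA=I$. Let $H=A^TB$ and $N=B-AH$. Then

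$$A^TN=0,\qquad N^TN\preceq I-H^TH,$$

and in particular $\|H\|_2\le1$.

By the Cauchy–Binet formula, the numbers $\omega_R=(\det A_R)^2$ form a probability distribution on representative sets. Let $\gamma=\beta/\sqrt\theta<1$ and $X(z)=N(I-zH)^{-1}$. For $|z|=\gamma$, the same formula and the arithmetic–geometric mean inequality yield

$$\begin{aligned}
\sum_R\omega_R|p_R(\sqrt\theta z)|^2
&\le\det\big((A-zB)^*(A-zB)\big)\\
&=|\det(I-zH)|^2\det\big(I+\gamma^2X(z)^*X(z)\big)\\
&\le|\det(I-zH)|^2\Big(1+\frac{\gamma^2\|X(z)\|_F^2}{K}\Big)^K.
\end{aligned}$$

The mean of $\log|\det(I-zH)|$ over this circle is zero. The mean of $\|X(z)\|_F^2$ is

$$\sum_{t\ge0}\gamma^{2t}\|NH^t\|_F^2\le\sum_{t\ge0}\big(\|H^t\|_F^2-\|H^{t+1}\|_F^2\big)\le K.$$

Take logarithms and average over the circle. Using concavity of the logarithm on both sides, we obtain

$$2\min_Rh_R(\beta)\le2\sum_R\omega_Rh_R(\beta)\le K\log(1+\beta^2/\theta).$$

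Now let $\theta\uparrow1$.

(b) If $e\beta^2\ge1$, the bound on the number of eigenvalues is trivial. Otherwise, apply (a) with discount factor $\sqrt e\,\beta$. Each eigenvalue with $|\beta\lambda|\ge1$ contributes at least $1/2$ to $h_R(\sqrt e\,\beta)$, so there are at most $K\log(1+e\beta^2)\le e\beta^2K$ of them. When $\beta<1/\sqrt{eK}$, there are none.

(c) Apply Theorem 3(b) to the random walk of Section 5.1. □

## Appendix C. Proof of Theorem 3

For a set $R$ of $K$ states, write $Q_0=P_{R,R^c}$, so that $(PM)_R=P_{R,R}M_R+Q_0M_{R^c}$.

### C.1. Proof of Part (a)

We reweight the law of $M$ so that a given set is likely to be good. A second-moment estimate then shows that a good set exists under the original law. Fix $\tau\in(0,1/8]$ and $\epsilon\in(0,1/4]$. All estimates are uniform in $n$ and $P$.

*The reweighting.* For a set $J$ of $j\le K$ states, $X_J=M_JM_J^T$ has the Wishart density, proportional to $(\det X)^ae^{-\operatorname{tr}X/2}$ with $a=(K-j-1)/2$. Define

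$$\Lambda_J=e^{j\tau/2}\Big(\frac{\det(X_J-\tau I)}{\det X_J}\Big)^a\quad\text{if }X_J\succ\tau I,$$

and $\Lambda_J=0$ otherwise, with $\Lambda_\emptyset=1$. This is the likelihood ratio of a Wishart matrix shifted by $\tau I$ to an unshifted one.

Let $\Pr_R$ be the law of $M$ reweighted by $\Lambda_R$. Under this law:

- $X_R$ is distributed as $\tau I+AA^T$, with $A$ a $K\times K$ Gaussian matrix;
- the law of $M_R$ is invariant under orthogonal transformations on either side;
- $M_{R^c}$ is an independent Gaussian matrix.

Moreover,

$$E[\Lambda_R\mid M_J]=\Lambda_J,\qquad J\subset R.\tag{C.1}$$

Indeed, by rotation invariance the left side is a function of $X_J$. It is thus the likelihood ratio of $X_J$, which under $\Pr_R$ is again a shifted Wishart matrix.

*Step 1: a trace bound.* Let $Z=(\tau I+AA^T)^{-1}$ and $m=E\operatorname{tr}Z$. Gaussian integration by parts gives

$$K\ge E\sum_{i,j}A_{ij}(ZA)_{ij}=E\big[\tau(\operatorname{tr}Z)^2-\|ZA\|_F^2\big]\ge\tau m^2-m.$$

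Hence $m\le\sqrt{K/\tau}+1/\tau$. For $K\ge1/\tau$, this is at most $\bar m=2\sqrt{K/\tau}$.

*Step 2: the spectral radius under the reweighted law.* We claim that

$$\Pr\nolimits_R\big(\rho(\Theta_R)\le2\sqrt{\bar m}/\epsilon^2\big)\ge1-3\epsilon.\tag{C.2}$$

For $|z|<1$, factor $p_R(z)=\det(I-zP_{R,R})\,g(z)$, where

$$g(z)=\det\big(I-zH(z)M_{R^c}\big),\qquad H(z)=M_R^{-1}(I-zP_{R,R})^{-1}Q_0.$$

The first factor has no zeros in the open unit disc.

By invariance, the mean of $X_R^{-1}$ under $\Pr_R$ is $(m/K)I$. Each matrix $P_{R,R}^tQ_0$ is substochastic with $K$ rows, so its squared Frobenius norm is at most $K$. The mean of $\|M_R^{-1}P_{R,R}^tQ_0\|_F^2$ is therefore at most $\bar m$. Summing the series for $H$, we find that $\sup_{|z|\le1/2}\|H(z)\|_F$ has mean at most $2\sqrt{\bar m}$. With probability at least $1-2\epsilon$, this supremum is at most $\sqrt{\bar m}/\epsilon$.

Fix such an $M_R$ and let $r_0=\epsilon^2/\sqrt{\bar m}$. Expand $g(z)$ in the minors of $M_{R^c}$ by Cauchy–Binet. Distinct minors of a Gaussian matrix are orthogonal, as is seen by changing the sign of a row or column, and a minor of order $k$ has second moment $k!$. Writing $e_k$ for the $k$th elementary symmetric function of the eigenvalues, we get, for $|z|=r_0$,

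$$E\big[|g(z)-1|^2\mid M_R\big]=\sum_{k\ge1}r_0^{2k}\,k!\,e_k\big(H(z)H(z)^*\big)\le\sum_{k\ge1}\big(r_0\|H(z)\|_F\big)^{2k}\le\epsilon.$$

With conditional probability at least $1-\epsilon$, the mean of $|g-1|^2$ over this circle is less than one. Since $g(0)=1$, Cauchy–Schwarz applied to the Taylor series then gives $|g(z)-1|^2\le\sum_{k\ge1}4^{-k}<1$ for $|z|\le r_0/2$. So $p_R$ has no zeros there, which proves (C.2).

*Step 3: truncation.* We next show that

$$\Pr\nolimits_R(\Lambda_R>2^K)\to0.\tag{C.3}$$

Under $\Pr_R$, $\log\Lambda_R$ is distributed as $K\tau/2+\frac12\sum_i\log(1+\tau/x_i)$, where the $x_i$ are the eigenvalues of $AA^T$. Each diagonal entry of $(AA^T)^{-1}$ is distributed as $\chi_1^{-2}$. Hence $\min_ix_i\ge K^{-5}$ with probability at least $1-1/K$. On that event, the inequality

$$\log(1+\tau/x)\le\frac{\tau}{x+\tau}\big(1+\log(1+\tau/x)\big)$$

bounds the sum by $\tau(1+\log(1+K^5))\operatorname{tr}Z$, whose mean is $O(\sqrt K\log K)$. As $\tau/2<\log2$, Markov's inequality gives (C.3).

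*Step 4: overlaps.* Let $R\ne R'$, $J=R\cap R'$, and $j=|J|$. By conditional independence and (C.1),

$$E[\Lambda_R\Lambda_{R'}]=E\Lambda_J^2=e^{j\tau/2}\,E\exp\Big(-a\sum_{i=1}^j\log(1+\tau/s_i^2)\Big),$$

where the $s_i$ are the singular values of a $j\times K$ Gaussian matrix. Since $a\ge0$, this is at most $e^{K/16}$. We claim that, for an absolute constant $C_0$ and all large $K$,

$$E\Lambda_J^2\le e^{C_0\tau}\qquad\text{if }j\le3K/4.\tag{C.4}$$

The case $j=0$ is trivial. Otherwise, we use two standard facts:

- An $L$-Lipschitz function $f$ of independent standard normals satisfies $Ee^{-f}\le e^{-Ef+L^2/2}$ (Boucheron, Lugosi, and Massart, 2013, Theorem 5.5).
- For $u>0$, $\Pr(\min_is_i\le\sqrt K-\sqrt j-u)\le e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

Put $s_0=\sqrt K/10$ and

$$f=a\sum_i\log\big(1+\tau/\max\{s_i,s_0\}^2\big).$$

Then $E\Lambda_J^2\le e^{j\tau/2}Ee^{-f}$. The vector of singular values is 1-Lipschitz in the Frobenius norm, so $f$ has Lipschitz constant at most $2a\tau\sqrt j/s_0^3\le1000\tau$.

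The event $\min_is_i\ge s_0$ fails with probability exponentially small in $K$. On this event, $\log(1+x)\ge x-x^2/2$ gives

$$f\ge a\tau\sum_is_i^{-2}-2500\tau^2.$$

The sum $\sum_is_i^{-2}$ is the trace of an inverse Wishart matrix, whose $j$ diagonal entries are each distributed as $\chi_{K-j+1}^{-2}$. Its mean is $j/(2a)$, and its second moment is at most $j^2/((K-j-1)(K-j-3))=O(1)$. Using $f\ge0$ and Cauchy–Schwarz on the exceptional event, we obtain $Ef\ge j\tau/2-O(\tau)$, with an absolute implied constant. This proves (C.4).

*Step 5: conclusion.* Let $\mathcal E_R$ be the event that $\Lambda_R\le2^K$ and $\rho(\Theta_R)\le2\sqrt{\bar m}/\epsilon^2$. Let $Y$ be the average of $\Lambda_R\mathbf 1_{\mathcal E_R}$ over all $K$-element subsets $R$ of $\{1,\ldots,2K\}$. By (C.2) and (C.3),

$$EY\ge1-3\epsilon-o(1).$$

By Hoeffding's inequality for sampling without replacement, two independent uniform subsets share more than $3K/4$ states with probability at most $e^{-K/8}$. Separating small overlaps, large overlaps, and identical sets, we find

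$$EY^2\le e^{C_0\tau}+e^{-K/8}e^{K/16}+2^K\Big/\binom{2K}{K}=e^{C_0\tau}+o(1).$$

Choose $\epsilon$ and $\tau$ small in terms of $\delta$. Then $\Pr(Y>0)\ge(EY)^2/EY^2\ge1-\delta$ for all large $K$. When $Y>0$, some set satisfies $\rho(\Theta_R)\le2\sqrt2\,\epsilon^{-2}(K/\tau)^{1/4}$. □

### C.2. Proof of Part (b)

Fix $R$. Since $P$ is doubly stochastic, $\|P\|_2\le1$. The $K$ singular values of $Q_0$ are thus at most one, and their squares sum to at least $\kappa K$. It follows that $r\ge\kappa K/2$ of them are at least $\sqrt{\kappa/2}$.

Let $(z_0,s)$ be either $(0,\beta)$ or $(\beta/2,\beta/2)$. We apply Appendix A to

$$f(z)=p_R(z_0+sz)/p_R(z_0).$$

Write $(I-z_0P)_R=LO$, where $O$ has orthonormal rows and $L$ is invertible with $\|L\|_2\le3/2$. Let the rows of $O_\perp$ be an orthonormal basis of the kernel of $O$. Then $A=OM$ and $G=O_\perp M$ are independent Gaussian matrices, and $f(z)=\det(I-z\Theta)$ with

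$$\Theta=sL^{-1}P_RO^T+QGA^{-1},\qquad Q=sL^{-1}P_RO_\perp^T.$$

To bound the singular values of $Q$, take $y\in\Re^{R^c}$ and define $V\in\Re^n$ by

$$V_{R^c}=y,\qquad V_R=z_0(I-z_0P_{R,R})^{-1}Q_0y.$$

Then $OV=0$ and $P_RV=(I-z_0P_{R,R})^{-1}Q_0y$. As $z_0\le1/2$, we have

$$|V|\le\sqrt2\,|y|,\qquad|L^{-1}P_RV|\ge\tfrac49|Q_0y|.$$

Since $s\ge\beta/2$, it follows that $Q$ has $r$ singular values that are at least $\sigma=(\beta/8)\sqrt{\kappa/2}$.

Set $\ell=\lfloor e^{-12}\kappa^2\beta^2K/1024\rfloor$. Then $4\ell/(\sigma^2r)\le e^{-12}$ and $\ell\le r/4$. Let $h$ be the sum of $\log^+|\lambda|$ over the eigenvalues of $\Theta$. Whenever $\ell\ge\log(12K^{5/2})$, Lemmas 1 and 2 give

$$\Pr(h\le\ell)\le\big(12K^{5/2}e^\ell\big)^\ell e^{-3\ell^2}\le e^{-\ell^2}.\tag{C.5}$$

If $\beta\ge CK^{-1/4}$ with $C$ large enough, then $\ell\ge2\sqrt K$, and (C.5) applies for all large $K$. There are at most $4^K$ sets $R$ and two choices of $(z_0,s)$. Hence $h>\ell$ in all cases, except with probability at most $2\cdot4^Ke^{-4K}\le e^{-K}$.

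For $(z_0,s)=(0,\beta)$, we have $h=h_R(\beta)$, which gives the first assertion after enlarging $C$. For $(z_0,s)=(\beta/2,\beta/2)$, the inequality $h>0$ means that $p_R$ has a zero $\zeta$ with $|\zeta-\beta/2|<\beta/2$. Then $\beta/\zeta$ is an eigenvalue of $\beta\Theta_R$ with real part greater than one. □

For a single set fixed in advance, (C.5) applies as soon as $\beta$ is a large enough multiple of $\sqrt{(\log K)/K}$. This justifies the comparison made in the introduction.

## Appendix D. Proof of Theorem 4

(a) Choose $R$ as in Theorem 2(b). Let $\mathcal U$ be the real invariant subspace of $\Theta_R$ belonging to the eigenvalues with $|\beta\lambda|\ge1$, and let $N=PM-M\Theta_R$. Choose a set $J$ of at most $\dim\mathcal U$ states such that $N_J$ and $N$ have the same kernel in $\mathcal U$, and hence in its complexification.

Suppose that $\Theta_Rx=\lambda x$ with $x\ne0$ and $|\beta\lambda|\ge1$. Then $Nx=(P-\lambda I)Mx\ne0$, because $|\lambda|>1$. Therefore $N_Jx\ne0$. By the detectability criterion of Hautus (1970), this property of the unstable eigenvectors implies that there is a real matrix $H$ with $\rho(\beta(\Theta_R+HN_J))<1$. Define

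$$M^\dagger V=M_R^{-1}V_R+H\,(V-MM_R^{-1}V_R)_J.$$

Then $M^\dagger M=I$ and $M^\dagger PM=\Theta_R+HN_J$, and only the states in $R\cup J$ are read.

(b) Let $u$ be the uniform distribution on a set $R$ maximizing $|\det M_R|$. Put $\mu^T=(1-\beta)\sum_t\beta^tu^TP^t$, $D=\mathrm{diag}(\mu)$, and $\|V\|_\mu^2=V^TDV$. We have $\beta\mu^TP\le\mu^T$ and $\mu\ge(1-\beta)u$, so

$$\|PV\|_\mu\le\frac{\|V\|_\mu}{\sqrt\beta},\qquad\|MW\|_\infty\le\sum_{i\in R}|(MW)_i|\le\frac{K\|MW\|_\mu}{\sqrt{1-\beta}}.\tag{D.1}$$

The columns of $M$ and $PM$ span a space of dimension at most $2K$. Applying (B.1) to a basis of this space gives an interpolation projection $\mathcal I$ onto it, which reads at most $2K$ states and has $\|\mathcal I\|_\infty\le2K$. Let

$$M^\dagger=(M^TDM)^{-1}M^TD\,\mathcal I.$$

Then $M^\dagger M=I$ and $MM^\dagger=\Pi\mathcal I$, where $\Pi$ is the $\mu$-weighted least-squares projection onto the range of $M$. As $\mathcal IPM=PM$, iteration (2) is a contraction with coefficient $\sqrt\beta$ in the norm $\|MW\|_\mu$.

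Let $\bar W$ attain $\epsilon=\min_W\|V^*-MW\|_\infty$. Then $\|T(M\bar W)-M\bar W\|_\infty\le2\epsilon$, so one iteration moves $\bar W$ by at most $4K\epsilon$ in the contraction norm. Hence

$$\|M(W^*-\bar W)\|_\mu\le\frac{4K\epsilon}{1-\sqrt\beta}\le\frac{8K\epsilon}{1-\beta}.$$

The error bound follows from (D.1) and the triangle inequality.

(c) Let $J$ be the set of states read, and let $G$ consist of the corresponding columns of $M^\dagger$, so that $GM_J=I$. Put $\Theta=M^\dagger PM$ and $N=PM-M\Theta$. Since $GN_J=0$ and $G$ has rank $K$, the matrix $N_J$ has rank at most $k$.

Let $R$ maximize $|\det M_R|$ among subsets of $J$. For $|z|=\beta$, consider

$$X(z)=(M-zPM)_R(I-z\Theta)^{-1}M_R^{-1}=I-zN_R(I-z\Theta)^{-1}M_R^{-1}.$$

We have $M_R^{-1}=GM_JM_R^{-1}$ and $\|M_JM_R^{-1}\|_\infty\le K$. The first expression therefore shows that $\|X(z)\|_\infty\le2K\Gamma$. The second shows that at least $K-k$ eigenvalues of $X(z)$ equal one. Since $\Gamma\ge1$,

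$$\left|\frac{p_R(z)}{\det(I-z\Theta)}\right|=|\det X(z)|\le(2K\Gamma)^k.$$

Take logarithms and average over the circle. By stability, the denominator contributes zero, so $h_R(\beta)\le k\log(2K\Gamma)$.

(d) Take $\lfloor K/2\rfloor$ disjoint copies of the example of Section 3, each with its own two features. If $K$ is odd, add an absorbing state with its own feature. A left inverse must read this state, if present, and at least two states of each copy.

Suppose that it reads only two states of some copy. Let $x$ be an eigenvector for that pair with $|\beta\lambda|>1$, extended by zeros. Then $PMx=\lambda Mx$ at every state that is read. Hence $M^\dagger PMx=\lambda x$, and $M^\dagger$ is not stable. A stable left inverse must therefore read all $\lfloor3K/2\rfloor$ states. □
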